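\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbf{R}}
\def\E{\mathbf{E}}
\def\al{\alpha}
\def\be{\beta}
\def\de{\delta}
\def\ep{\epsilon}
\def\la{\lambda}
\def\om{\omega}
\def\pa{\partial}
\def\De{\Delta}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A short proof of well-posedness for abstract fractional McKean-Vlasov and HJB equations and, for small times, their forward-backward systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the well-posedness theorems of Kolokoltsov and Troeva for mild solutions of abstract McKean-Vlasov and Hamilton-Jacobi-Bellman (HJB) equations of order $\be\in(0,1]$ in time. The linear part generates a smoothing semigroup, and the nonlinearity and its Lipschitz constant grow at most linearly. One Laplace integral and one contraction argument yield both the global theorem for a single equation and the small-time theorem for forward-backward systems. Solutions depend Lipschitz continuously on bounded sets of data, and an example shows that this restriction is necessary. For the corresponding results on compact Riemannian manifolds, the maximum principle replaces heat kernel estimates.
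\end{abstract}

{\bf Mathematics Subject Classification (2010)}: 34A08, 35S15, 45G15
\smallskip\par\noindent
{\bf Key words}: fractional McKean-Vlasov and HJB equations, forward-backward systems, mild solutions, stable laws, Bielecki norms, smoothing semigroups

\section{Introduction}

Kolokoltsov and Troeva \cite{KT} showed that McKean-Vlasov-type equations and HJB-Isaacs equations, classical or fractional in time, are instances of one abstract equation. Their main results are its global well-posedness \cite[Theorems 4.1, 4.2]{KT} and the small-time well-posedness of the associated forward-backward systems \cite[Theorems 6.1, 7.1]{KT}. We prove both by a single short argument, with no additional assumptions.

With the initial time moved to $0$, the equation is
\begin{equation}\label{eq}
D^{\be}_{0+*}b(t)=Ab(t)+H(t,b(t),\al),\qquad b(0)=Y.
\end{equation}
Here $D^1_{0+*}=d/dt$, and for $\be\in(0,1)$
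\[
D^{\be}_{0+*}b(t)=\frac{1}{\Gamma(1-\be)}\int_0^t(t-s)^{-\be}\dot b(s)\,ds
\]
is the Caputo-Dzherbashyan derivative. The nonlinearity depends on a parameter $\al$ and loses regularity: it maps a Banach space $B_1$ to a larger space $B$. Both $H$ and its Lipschitz constant may grow linearly. The semigroup $e^{At}$ maps $B$ back to $B_1$, with norm $O(t^{-\om})$ for some $\om<1$. Typical examples are
\[
H=\sup_u\,[J(t,x,u)+(g(t,x,u),\nabla b)],\qquad H=(h(t,x,b(.)),\nabla b),
\]
the first (HJB) in a space of continuous functions and the second (McKean-Vlasov) in $L_1$. The forward-backward system on $[0,T]$ is
\begin{equation}\label{fb}
\left\{
\begin{aligned}
D^{\be}_{0+*}b(t)&=Ab(t)+H(t,b(t),u(t,f(t))), & b(0)&=Y,\\
-D^{\be}_{T-*}f(t)&=-A^bf(t)+H^b(t,f(t),b(.)), & f(T)&=Z.
\end{aligned}
\right.
\end{equation}
The right derivative $D^{\be}_{T-*}$ is obtained from $D^{\be}_{0+*}$ by the reflection $t\mapsto T-t$, so it equals $-d/dt$ for $\be=1$.

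\begin{remark}\label{remread}
Two points in the printed statements of \cite{KT} need correction. First, the leading minus sign of the backward equation is absent from \cite[(7.1)]{KT}. It is required for agreement with the classical system \cite[(6.6)]{KT}, and by the proof there, which uses the semigroup generated by $A^b$. Second, when the Lipschitz constant of $H$ is unbounded, the constant in the stability estimate \cite[(4.8)]{KT} must be allowed to depend on the size of the data; see Remark \ref{remex}.
\end{remark}

The argument in \cite{KT} bounds the operator Mittag-Leffler kernel pointwise, by splitting Zolotarev's integral and using the Mellin transform of a stable density. It then invokes a fixed-point theorem for weakly singular kernels from \cite{Kobook}, with a further step when $H$ is not globally Lipschitz. Anticipating equations need a second fixed-point argument, and systems are solved by nesting the first inside the second.

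We make two changes. We do not estimate the kernel pointwise: after one substitution, the identity $\E e^{-\la\xi}=e^{-\la^\be}$ defining the stable law gives the exponentially weighted estimate of the classical case, with $\la^\be$ in place of $\la$. We also allow the nonlinearity to look a short time $\de$ into the future. This covers both \eqref{eq}, which does not look ahead at all, and \eqref{fb}, as soon as $T\le\de$. No Gronwall inequality or continuation of solutions is needed.

Sections \ref{secML} and \ref{secfix} contain the estimate and the contraction argument. The main results, Theorems \ref{thglobal} and \ref{thfb}, are read off from them in Sections \ref{secglobal} and \ref{secfb}. The remaining sections are applications, to dual spaces (Section \ref{secdual}) and to compact manifolds (Sections \ref{secman} and \ref{secmanfb}). All solutions are mild solutions.

The ingredients have a history. Exponential weights are due to Bielecki \cite{Bi}; for their use with fractional derivatives see \cite{As,Koj}. The closest proof we know is Kojima's \cite{Koj}, which concerns analytic semigroups and nonlinearities that lose no regularity. It first bounds the kernel through a moment of the subordination density, and treats locally Lipschitz terms by continuation. Local results with loss of regularity can be found in \cite{FGY}. Representations of solutions through subordinators are well known \cite{Chen,HKT}, and a bounded advance of the argument is an old hypothesis for functional differential equations (see \cite{Mu} and its references). Reversing time in one equation of a mean-field game and contracting the pair is done in \cite[Appendix A]{CT} and \cite[Section 5.2]{CG}, while the reduction used in \cite{KT} comes from \cite{KY}. Our contribution is the short route obtained by combining these ideas.

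\section{Preliminaries on the Mittag-Leffler operators}\label{secML}

We use only the following part of the linear assumptions of \cite{KT}.

\medskip
Condition (S): $B_1\subset B$ are Banach spaces with norms $\|.\|_1\ge\|.\|$. The semigroup $P_r=e^{Ar}$ is strongly continuous in both, and $\|P_r\|_{B\to B_1}\le\varkappa r^{-\om}$ for $r\in(0,1]$, with some $\varkappa>0$ and $\om\in(0,1)$.
\medskip

Strongly continuous semigroups grow at most exponentially, and $P_r=P_{r-1}P_1$ for $r>1$. Hence there are $c,m>0$ such that
\begin{equation}\label{semi}
\|P_r\|_{B_1\to B_1}\le ce^{mr},\qquad \|P_r\|_{B\to B_1}\le cr^{-\om}e^{mr},\qquad r>0.
\end{equation}
All constants below may depend on $c,m,\om$ and $\be$.

Let $\xi>0$ be a stable random variable of index $\be$, that is,
\begin{equation}\label{laplace}
\E e^{-\la\xi}=e^{-\la^\be},\qquad\la\ge0
\end{equation}
(see \cite[XIII.6]{Fe}; $\xi=1$ if $\be=1$). Put $\tau_t=(t/\xi)^\be$. Zolotarev's formula for the Mittag-Leffler function reads $E_\be(s)=\E\exp(s\xi^{-\be})$. Accordingly, the operator functions used in \cite{KT} are defined by
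\[
E_\be(At^\be)=\E P_{\tau_t},\qquad E'_\be(At^\be)=\E\,\xi^{-\be}P_{\tau_t},
\]
with expectations taken in the strong sense. A {\it mild solution} of \eqref{eq} on $[0,T]$ is a curve $b\in C([0,T],B_1)$ such that
\[
b(t)=E_\be(At^\be)Y+\be\int_0^t(t-s)^{\be-1}E'_\be(A(t-s)^\be)\phi(s)\,ds,
\]
where $\phi(s)=H(s,b(s),\al)$. The same definition applies to other nonlinear terms, and to backward equations after reflection of time.

Take the expectation outside the integral and substitute $r=((t-s)/\xi)^\be$. The equation becomes $b=UY+V\phi$, where
\begin{equation}\label{UV}
(UY)(t)=\E P_{\tau_t}Y,\qquad (V\phi)(t)=\E\int_0^{\tau_t}P_r\,\phi(t-r^{1/\be}\xi)\,dr.
\end{equation}
The next proof shows that these integrals converge absolutely, which justifies the interchange.

For a continuous curve $x$ on $[0,T]$ with values in a Banach space, set
\[
|x|_t=\sup_{s\le\min(t,T)}\|x(s)\|,\qquad |x|=|x|_T,\qquad [x]_\la=\sup_{t\le T}e^{-\la t}\|x(t)\|.
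\]
Thus $[x]_\la\le|x|\le e^{\la T}[x]_\la$ for $\la\ge 0$. Forcing terms ($\phi$, and $F(x)$ below) are measured in $B$, and other curves in $B_1$.

\begin{theorem}\label{thlin}
Let (S) hold, $T\le T_*$, $Y\in B_1$ and $\phi\in C([0,T],B)$. Then $UY$ and $V\phi$ belong to $C([0,T],B_1)$, and for $\la^\be>m$
\begin{equation}\label{key}
[V\phi]_\la\le q(\la)[\phi]_\la,\qquad q(\la)=c\int_0^\infty r^{-\om}e^{(m-\la^\be)r}\,dr,
\end{equation}
where $q(\la)\to0$ as $\la\to\infty$. Moreover, with $N$ depending only on $T_*$,
\begin{equation}\label{bdd}
|UY|\le N\|Y\|_1,\qquad |V\phi|\le N|\phi|.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{semi}, the $B_1$-norm of the integrand of $(V\phi)(t)$ is at most
\[
cr^{-\om}e^{mr}\,e^{\la t}[\phi]_\la\,e^{-\la r^{1/\be}\xi}.
\]
By \eqref{laplace}, the last factor has mean $e^{-\la^\be r}$. Integration over $r>0$ gives \eqref{key}, and $q(\la)\to0$ because $\om<1$.

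Since $P_r=P_{r-\ep}P_\ep$, the map $(r,v)\mapsto P_rv$ is continuous from $(0,\infty)\times B$ to $B_1$. So the integrand, extended by zero to $r>\tau_t$, is continuous at a given $t$ unless $r=\tau_t$. The bound above, with $T$ in place of $t$, then shows by dominated convergence that $V\phi$ is continuous.

Finally, Markov's inequality gives
\[
\mathbf P(\tau_{T_*}\ge r)=\mathbf P(r^{1/\be}\xi\le T_*)\le e^{\la T_*-\la^\be r}.
\]
Hence $ce^{m\tau_{T_*}}\|Y\|_1$ is an integrable majorant of $\|P_{\tau_t}Y\|_1$. Thus $UY$ is continuous, and \eqref{bdd} holds with $N=c\,\E e^{m\tau_{T_*}}+e^{\la T_*}q(\la)$ for any fixed admissible $\la$.
\end{proof}

\section{A fixed-point principle for curves with short anticipation}\label{secfix}

Write $X=C([0,T],B_1)$. We consider maps $F:X\to C([0,T],B)$ such that
\begin{equation}\label{F}
\begin{aligned}
\|F(x)(t)\|&\le L(1+|x|_{t+\de}),\\
\|F(x)(t)-F(y)(t)\|&\le\ell(|x|)\,|x-y|_{t+\de}
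\end{aligned}
\end{equation}
for all $x,y\in X$ and $t\in[0,T]$, with a nondecreasing function $\ell\ge0$. The Lipschitz factor involves only one of the two curves. This is what will give uniqueness in the whole of $X$.

\begin{theorem}\label{thfix}
Let (S) hold, and fix $T_*,L>0$, $\rho\ge0$ and $\ell$. There are $C,\de,K>0$ with the following property. If $T\le T_*$, $\|Y\|_1\le\rho$ and $F$ satisfies \eqref{F}, then the map $\Phi x=UY+VF(x)$ has a fixed point $b\in X$ with $|b|\le C(1+\rho)$, and
\begin{equation}\label{res}
|y-b|\le K|y-\Phi y|\qquad\text{for every }y\in X.
\end{equation}
In particular, there is no other fixed point. The constant $C$ depends only on $T_*$ and $L$, while $\de$ and $K$ depend only on $T_*$, $L$ and the number $\ell(C(1+\rho))$.
\end{theorem}

\begin{proof}
Choose $\la$ with $3Lq(\la)\le1/2$, and put
\[
\Omega=\{x\in X:[x]_\la\le2N\rho+1\},\qquad C=(2N+1)e^{\la T_*}.
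\]
The set $\Omega$ is closed, and $|x|\le C(1+\rho)$ on it. Next choose $\mu\ge\la$ with $3\ell(C(1+\rho))q(\mu)\le1/2$, and put $\de=1/\mu$. For $\nu=\la$ and for $\nu=\mu$,
\[
e^{-\nu t}|x|_{t+\de}\le e^{\nu\de}[x]_\nu\le3[x]_\nu .
\]
Therefore \eqref{F} and Theorem \ref{thlin} give, for $x\in\Omega$ and $y\in X$,
\[
[\Phi x]_\la\le N\rho+\tfrac12(1+[x]_\la)\le2N\rho+1,\qquad
[\Phi x-\Phi y]_\mu\le\tfrac12[x-y]_\mu .
\]
So $\Phi$ is a contraction of $\Omega$ in the norm $[.]_\mu$ and has a fixed point $b\in\Omega$. For any $y\in X$, the second inequality with $x=b$ yields
\[
[y-b]_\mu\le[y-\Phi y]_\mu+\tfrac12[y-b]_\mu ,
\]
and \eqref{res} follows with $K=2e^{\mu T_*}$.
\end{proof}

\section{Abstract McKean-Vlasov and HJB equations}\label{secglobal}

Let the parameter range over a subset $B^{par}$ of a Banach space with norm $\|.\|_{par}$.

\medskip
Conditions (A): the map $H:[0,\infty)\times B_1\times B^{par}\to B$ is continuous, and for some $L>0$, $L'\ge0$,
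\begin{gather}
\|H(t,b,\al)\|\le L(1+\|b\|_1),\label{growth}\\
\|H(t,b,\al)-H(t,\tilde b,\tilde\al)\|\le(L+L'\|b\|_1)\|b-\tilde b\|_1+L(1+\|b\|_1)\|\al-\tilde\al\|_{par}.\label{lip}
\end{gather}

In \cite{KT} the nonlinearity has the form $H(t,b,D_1b,\dots,D_nb,\al)$, with linear operators satisfying $\|D_jb\|\le\|b\|_1$. The assumptions (4.2)--(4.4) made there imply (A) with $L=(n+1)\max(L_H,L_H^{par})$ and $L'=n(n+1)L_HL'_H$. So the next result contains \cite[Theorems 4.1, 4.2]{KT}, read as in Remark \ref{remread}.

\begin{theorem}\label{thglobal}
Let $\be\in(0,1]$, and let (S) and (A) hold. For all $Y\in B_1$ and $\al\in B^{par}$, equation \eqref{eq} has a unique mild solution $b(.;Y,\al)\in C([0,\infty),B_1)$. If $\|Y\|_1,\|\tilde Y\|_1\le\rho$, then
\begin{equation}\label{stab}
\sup_{t\le T}\|b(t;Y,\al)-b(t;\tilde Y,\tilde\al)\|_1\le K'\bigl(\|Y-\tilde Y\|_1+(1+\|Y\|_1)\|\al-\tilde\al\|_{par}\bigr),
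\end{equation}
where $K'$ depends only on $T,L,L',\rho$. If $L'=0$, it does not depend on $\rho$.
\end{theorem}

\begin{proof}
The map $F_\al(x)(t)=H(t,x(t),\al)$ satisfies \eqref{F} for every $\de$, with $\ell(s)=L+L's$. Theorem \ref{thfix} gives a unique solution $b$ on each $[0,T]$, with $|b|\le C(1+\|Y\|_1)$. By uniqueness, these solutions agree as $T$ varies. Now apply \eqref{res} to the solution $\tilde b$ with data $\tilde Y,\tilde\al$, taking $y=b$:
\begin{align*}
|b-\tilde b|&\le K\bigl|U(Y-\tilde Y)+V(F_\al(b)-F_{\tilde\al}(b))\bigr|\\
&\le KN\bigl(\|Y-\tilde Y\|_1+L(1+|b|)\|\al-\tilde\al\|_{par}\bigr).
\end{align*}
This proves \eqref{stab}. If $L'=0$, then $\ell$ is constant, so $K$ does not depend on $\rho$.
\end{proof}

\begin{remark}\label{remex}
For $L'>0$ the dependence on $\rho$ cannot be removed. Take $B=B_1=\R$, $A=0$ and $H=b\sin b$; the assumptions of \cite{KT} hold with $n=1$, $D_1=1$. The constants $2\pi k$, $k=1,2,\dots$, are solutions. Suppose that one $K'\ge1$ served for all data, and put $\ep=1/K'$. Then $y=b(.;2\pi k+\ep)-2\pi k$ would satisfy $|y|\le1$ and
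\[
y=\ep+V\bigl((2\pi k+y)\sin y\bigr).
\]
By \eqref{UV}, $y$ cannot have a first zero, and hence $y\ge\ep$ on $[0,T]$. But then $1\ge y(T)\ge2\pi k\sin(\ep)\,\E\tau_T$, which is false for large $k$.
\end{remark}

\section{Anticipating equations and forward-backward systems}\label{secfb}

If $T\le\de$, then $|x|_{t+\de}=|x|$, so \eqref{F} allows $F(x)(t)$ to depend on the entire curve. Maps defined on curves over $[0,T]$ may vary with $T$; the constants in our assumptions on them are understood not to.

We begin with the anticipating equation of \cite[Theorem 5.1]{KT},
\begin{equation}\label{ant}
D^{\be}_{0+*}b(t)=Ab(t)+H(t,b(t),u(t,b(.))),\qquad b(0)=Y.
\end{equation}

\begin{theorem}\label{thant}
Let (S) and (A) hold. Let $u:[0,T]\times X\to B^{par}$ be continuous, and Lipschitz in its second argument with a constant $L_u\ge1$. For each $\rho$ there is $T_0>0$ such that, for $T\le T_0$ and $\|Y\|_1\le\rho$, equation \eqref{ant} has a unique mild solution. It is a Lipschitz function of $Y$ on this ball.
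\end{theorem}

\begin{proof}
Take $\de$ from Theorem \ref{thfix} with $T_*=1$ and
\begin{equation}\label{ell}
\ell(s)=L+L's+LL_u(1+s).
\end{equation}
For $T\le T_0=\min(1,\de)$, the map $F(x)(t)=H(t,x(t),u(t,x))$ satisfies \eqref{F}, which gives existence and uniqueness. By \eqref{res}, solutions with data $Y,\tilde Y$ satisfy $|b-\tilde b|\le KN\|Y-\tilde Y\|_1$.
\end{proof}

We turn to system \eqref{fb}.

\medskip
Conditions (AFB):

(i) Condition (S) holds for $A$ on $B_1\subset B$, and for $A^b$ on a second pair $B_{1b}\subset B_b$ with norms $\|.\|_{1b}$ and $\|.\|_b$.

(ii) $H$ satisfies (A) for $t\le T$. The control $u:[0,T]\times B_{1b}\to B^{par}$ is continuous, and Lipschitz in its second argument with a constant $L_u\ge1$.

(iii) The map $H^b:[0,T]\times B_{1b}\times C([0,T],B)\to B_b$ is continuous, satisfies \eqref{lip} for the second pair with parameter space $C([0,T],B)$, and
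\[
\|H^b(t,f,b(.))\|_b\le L\bigl(1+\|f\|_{1b}+\|b(.)\|_{C([0,T],B)}\bigr).
\]

These follow from the conditions (AFB) of \cite{KT} on absorbing the operators $D_j$ as before (in \cite[(6.3)]{KT}, $b_j$ stands for $f_j$). We do not need $H^b$ to depend only on the future of $b$. Thus the following result contains \cite[Theorems 6.1, 7.1]{KT}.

\begin{theorem}\label{thfb}
Let $\be\in(0,1]$ and let (AFB) hold. For each $\rho$ there is $T_0>0$ such that, for $T\le T_0$ and $\|Y\|_1,\|Z\|_{1b}\le\rho$, system \eqref{fb} has a unique mild solution in $C([0,T],B_1\times B_{1b})$. It is a Lipschitz function of $(Y,Z)$ on this set.
\end{theorem}

\begin{proof}
Give $B_1\times B_{1b}\subset B\times B_b$ the maximum norms. The semigroup $e^{Ar}\oplus e^{A^br}$ satisfies (S). For the curve $x(t)=(b(t),f(T-t))$, the mild form of \eqref{fb} is $x=U(Y,Z)+VF(x)$, where
\[
F(x)(t)=\Bigl(H\bigl(t,b(t),u(t,f(t))\bigr),\ -H^b\bigl(T-t,f(T-t),b(.)\bigr)\Bigr).
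\]
Both parameters, $u(t,f(t))$ and $b(.)$, are $L_u$-Lipschitz functions of $x$. Hence, with $\ell$ from \eqref{ell},
\[
|F(x)|\le2L(1+|x|),\qquad |F(x)-F(y)|\le\ell(|x|)\,|x-y|.
\]
Theorem \ref{thfix}, with $T_*=1$ and $2L$ in place of $L$, applies for $T\le\min(1,\de)$. By \eqref{res}, the solution is $KN$-Lipschitz in $(Y,Z)$.
\end{proof}

\section{Dual Banach spaces and related systems}\label{secdual}

In \cite[Theorem 8.2]{KT}, condition (AFB)(i) is replaced by duality assumptions. To recover that version we repeat the duality computations of \cite[Theorem 8.1]{KT} and add a proof of strong continuity.

Let $B$ and $B_b$ be paired by a bilinear form, so that each norm is the supremum of the form over the unit ball of the other space. Let
\[
\|b\|_1=\|b\|+\sum_{j=1}^n\|D_jb\|,\qquad \|f\|_{1b}=\|f\|_b+\sum_{j=1}^n\|D_jf\|_b,
\]
and $(D_jb,f)=-(b,D_jf)$ for $b\in B_1$, $f\in B_{1b}$. Let $P_t=e^{At}$ and $P_t^*=e^{A^bt}$ be mutually adjoint strongly continuous semigroups in $B$ and $B_b$, with invariant cores $\mathcal D\subset B_1$ and $\mathcal D_b\subset B_{1b}$. (Adjointness of the semigroups and invariance of the cores are used implicitly in \cite{KT}.)

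\begin{theorem}\label{thdual}
Suppose that for $t\in(0,1]$, as operators on $\mathcal D$ with the norm of $B$, the commutators $[D_j,P_t]$ are uniformly bounded and either $D_jP_t$ or $P_tD_j$ has norm $O(t^{-\om})$, $\om\in(0,1)$. Then both semigroups satisfy (S). Hence Theorem \ref{thfb} applies under (AFB)(ii),(iii).
\end{theorem}

\begin{proof}
By the commutator bound, both $D_jP_t$ and $P_tD_j$ are $O(t^{-\om})$ on $\mathcal D$. Since $(b,D_jP^*_tf)=-(P_tD_jb,f)$, so is $D_jP_t^*$ on $\mathcal D_b$. Density gives the smoothing estimate for both semigroups. The identity
\[
([D_j,P_t]b,f)=(b,[D_j,P_t^*]f),\qquad b\in B_1,\ f\in B_{1b},
\]
transfers the commutator bound to $P_t^*$ on $B_{1b}$, and then back to $P_t$ on all of $B_1$.

If $b=P_sv$ with $s>0$, then $P_tb=P_sP_tv\to b$ in $B_1$ as $t\to0$, so $[D_j,P_t]b\to0$. Such vectors are dense in $B$, so the last limit holds for every $b\in B_1$. Therefore $D_jP_tb=P_tD_jb+[D_j,P_t]b\to D_jb$, which is strong continuity in $B_1$. The argument for $P_t^*$ is the same.
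\end{proof}

\section{McKean-Vlasov and HJB equations on manifolds}\label{secman}

Let $M$ be a smooth compact Riemannian manifold without boundary, and let $\De$ be its Laplace-Beltrami operator. Write $\|.\|_x$ for the length of a tensor at $x$, and $W_1(M)$ for the Sobolev space with norm $\|f\|_{L_1}+\|df\|_{L_1}$.

In \cite{KT} the linear estimates on $M$ come from a Gaussian bound on the gradient of the heat kernel and a parametrix. We use Bernstein's classical maximum principle argument instead, in the form familiar from geometric flows \cite{Shi}. We need the following standard facts (see \cite{Ro}). The heat flow $S_t=e^{-t(dd^*+d^*d)}$ of a smooth differential form is smooth up to $t=0$. It commutes with $d$, is symmetric in $L_2$, and equals $e^{t\De}$ on functions. On $1$-forms its generator is $\mathrm{tr}\nabla^2-\mathrm{Ric}$ (the Weitzenb\"ock formula).

\begin{theorem}\label{thheat}
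The semigroup $e^{t\De}$ satisfies (S) with $\om=1/2$ on each of the pairs $C^1(M)\subset C(M)$ and $W_1(M)\subset L_1(M)$.
\end{theorem}

\begin{proof}
Let $\theta$ be a smooth function or $1$-form, and put $a_0=\|S_t\theta\|_x^2$ and $a_1=\|\nabla S_t\theta\|_x^2$. Commuting $\nabla$ with $\mathrm{tr}\nabla^2$ produces only terms of order at most one, whose coefficients (the curvature and its derivative) are bounded. So for some $k=k(M)\ge0$,
\[
(\pa_t-\De)a_0\le-2a_1+ka_0,\qquad(\pa_t-\De)a_1\le k(a_0+a_1).
\]
For $t\le1$ the function $w=a_0+ta_1$ therefore satisfies $(\pa_t-\De)w\le2kw$. By the maximum principle,
\begin{equation}\label{bern}
\|S_t\theta\|_\infty\le e^k\|\theta\|_\infty,\qquad\|\nabla S_t\theta\|_\infty\le e^kt^{-1/2}\|\theta\|_\infty .
\end{equation}
Let $f$ be smooth. Taking $\theta=f$ and $\theta=df$ gives, for $p=\infty$,
\[
\|S_tf\|_{L_p}\le c\|f\|_{L_p},\quad\|dS_tf\|_{L_p}\le c\|df\|_{L_p},\quad\|dS_tf\|_{L_p}\le ct^{-1/2}\|f\|_{L_p}.
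\]
For $p=1$ the first inequality follows by symmetry. The other two follow from \eqref{bern} on taking the supremum, over smooth $1$-forms with $\|\theta\|_\infty\le1$, in
\[
\int_M(dS_tf,\theta)=\int_M(df,S_t\theta)=-\int_Mf\,\mathrm{tr}\nabla S_t\theta .
\]
Smooth functions are dense in all four spaces, and for them $S_tf\to f$ in all four norms as $t\to0$. So the estimates and strong continuity extend by density.
\end{proof}

Theorem 9.3 of \cite{KT} now follows, with Lipschitz dependence understood as in Remark \ref{remread}.

\begin{theorem}\label{thman}
(i) Let $H(x,p)$ be continuous on $T^*M$ and Lipschitz in $p$ uniformly in $x$. Then $D^\be_{0+*}f=\De f+H(x,df)$ has a unique global mild solution for each initial value in $C^1(M)$. On each finite time interval it is a Lipschitz function of that value.

(ii) Let $h(x,g)\in T_xM$ be bounded, measurable in $x$, and Lipschitz in $g\in L_1(M)$ with a constant $L_h$ independent of $x$. Then $D^\be_{0+*}g=\De g+(h(x,g),dg)$ has a unique global mild solution for each initial value in $W_1(M)$. On each finite time interval it is a Lipschitz function of that value on bounded sets.
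\end{theorem}

\begin{proof}
In (i) the nonlinearity is globally Lipschitz from $C^1(M)$ to $C(M)$. In (ii) it has linear growth, and
\[
\|(h(.,g),dg)-(h(.,\tilde g),d\tilde g)\|_{L_1}\le\bigl(\sup\|h\|_x+L_h\|g\|_{W_1}\bigr)\|g-\tilde g\|_{W_1}.
\]
Apply Theorems \ref{thglobal} and \ref{thheat}.
\end{proof}

\section{Forward-backward systems on manifolds}\label{secmanfb}

The system of \cite[Theorem 10.1]{KT} is
\begin{equation}\label{fbm}
\left\{
\begin{aligned}
D^\be_{0+*}g&=\De g+\bigl(h(t,x,g(t),u(t,x,df)),dg\bigr), & g(0)&=Y,\\
-D^\be_{T-*}f&=-\De f+H(t,x,df,g(.)), & f(T)&=Z.
\end{aligned}
\right.
\end{equation}
Here $u(t,x,p)$, $p\in T^*_xM$, takes values in a compact subset $\mathcal U$ of a Euclidean space, and $h(t,x,g,v)\in T_xM$ for $g\in L_1(M)$, $v\in\mathcal U$. We assume that $u,h,H$ are continuous and that, for some $L$ independent of $T\le 1$, we have $|H(t,x,0,0)|\le L$ and
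\begin{align*}
|u(t,x,p)-u(t,x,\tilde p)|&\le L\|p-\tilde p\|_x,\\
\|h(t,x,g,v)-h(t,x,\tilde g,\tilde v)\|_x&\le L\bigl(\|g-\tilde g\|_{L_1}+|v-\tilde v|\bigr),\\
|H(t,x,p,g)-H(t,x,\tilde p,g)|&\le L\|p-\tilde p\|_x,\\
|H(t,x,p,g)-H(t,x,p,\tilde g)|&\le L(1+\|p\|_x)\|g-\tilde g\|_{C([0,T],L_1)}.
\end{align*}
The last line is the final hypothesis of that theorem, which is printed there in the abstract notation of \cite[(6.4)]{KT}.

\begin{theorem}\label{thmanfb}
Under these assumptions, for all $Y\in W_1(M)$ and $Z\in C^1(M)$ there is $T_0>0$ such that, for $T\le T_0$, system \eqref{fbm} has a unique mild solution in $C([0,T],W_1(M)\times C^1(M))$.
\end{theorem}

\begin{proof}
Since $h$ need not be bounded, \eqref{growth} may fail, so we truncate. Let $N$ be the constant in \eqref{bdd} for $W_1\subset L_1$ and $T_*=1$, and put $R=N\|Y\|_{W_1}+1$. In the argument of $h$, replace $g$ by its radial projection onto the ball of radius $R$ in $L_1$. This projection is $2$-Lipschitz, and for $t\le1$ the new drift is bounded by
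\[
\Lambda=LR+\max_{t\in[0,1],\,x\in M,\,v\in\mathcal U}\|h(t,x,0,v)\|_x .
\]
By Theorem \ref{thheat} and the estimate in the proof of Theorem \ref{thman}, the truncated system satisfies (AFB) with $B^{par}=C(M,\mathcal U)$. By Theorem \ref{thfb}, it has a unique solution for small $T$.

Now let $(g,f)$ solve either system, and suppose that $\|g(t)\|_{W_1}$ first reaches $R$ at a time $t\le T$. On $[0,t]$ the two drifts agree, so \eqref{key} on this interval, with $\la=1/T$, gives
\[
R\le N\|Y\|_{W_1}+3q(1/T)\Lambda R.
\]
This is impossible once $T$ is so small that $3q(1/T)\Lambda R<1$. For such $T$ the truncation is never active, and the two systems have the same solutions.
\end{proof}

\end{document}
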